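\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{\mathsf T}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\un}[1]{\lVert #1\rVert_{\mathrm u}}
\DeclareMathOperator*{\Avg}{Avg}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\title{Approximate Message Passing with Fast DCT Designs:\\ State Evolution via Fourier Uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate message passing in generalized linear models whose design is a product of two discrete cosine transforms, two random permutations and a diagonal matrix. This design serves as a fast substitute for a rotationally invariant one in the image experiments for the RI-GAMP algorithm. It does not scramble the signal, so the order of the entries matters. We determine exactly the deterministic signals for which the substitution is valid: RI-GAMP follows its state evolution for all centered denoisers if and only if the signal has mean zero and no centered entrywise function of it has a large Fourier coefficient. The same condition gives universality for all centered first-order methods. For these methods, random signs remove the need for centering, but not the Fourier condition. The main step shows that the correlations created by any number of nonlinear iterations have Cauchy--Schwarz complexity at most one, so no higher-order pseudorandomness is needed.
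\end{abstract}

\section{Introduction}

In a generalized linear model (GLM), a signal $x^*\in\R^d$ is to be recovered from a design matrix $A\in\R^{n\times d}$ and the observation
\begin{equation}\label{eq:glm}
y=q(Ax^*,\varepsilon),
\end{equation}
where $\varepsilon\in\R^n$ is noise and $q$ acts entrywise. Venkataramanan, K\"ogler and Mondelli \cite{VKM}, building on \cite{Fan,ZWF}, introduced an approximate message passing (AMP) algorithm for designs with Haar distributed singular vectors. They proved that this algorithm, RI-GAMP, is tracked by a deterministic \emph{state evolution}. Their theorem holds for every signal with a convergent empirical distribution, because a Haar matrix does not see the order of the entries.

Haar matrices are too costly at the scale of an image. The image experiments in \cite{VKM} use instead
\begin{equation}\label{eq:design}
A=Q_n\Pi_n\Lambda\Pi_dQ_d ,
\end{equation}
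where $Q_n,Q_d$ are discrete cosine transforms (DCT), $\Pi_n,\Pi_d$ are random permutation matrices and $\Lambda$ is diagonal. Here the signal meets a deterministic transform before it meets any randomness. We ask: \emph{for which signals is the state evolution theorem true for the design \eqref{eq:design}?}

One obstruction is classical. If a single frequency carries a fixed share of the energy, the outcome depends on the singular value that this frequency receives, as for the Dirac comb in \cite{CRT}. It is less clear what else can go wrong. Denoisers mix frequencies, and after a few iterations the iterates depend on high-order correlations of the signal. Such correlations are in general not controlled by Fourier coefficients \cite{Gow}. One might therefore expect a hierarchy of conditions, growing stronger with the number of iterations. We show that a single condition suffices.

\paragraph{Main contributions.} Call a signal \emph{Fourier uniform} if each of its entrywise functions has, after centering, vanishing correlation with all sinusoids. Theorem \ref{thm:main} shows that RI-GAMP follows its state evolution on \eqref{eq:design}, for all centered denoisers, if and only if the signal is Fourier uniform with mean zero. Validity at the first iteration of noiseless linear regression already implies validity at every iteration of every GLM.

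Theorem \ref{thm:fom} extends the positive result to general first-order methods. It also treats random sign flips of the rows and columns. These make centering unnecessary, but Fourier uniformity remains necessary for universality. The criterion admits deterministic signals such as chirps, and it excludes every non-constant image sampled at increasing resolution (Section \ref{sec:ex}).

\paragraph{Proof idea.} Polynomial statistics of the iterates are sums over forests. After averaging over the permutations, each leading term is an average of functions of the signal along a system of linear forms. We show that any $s$ distinct forms in such a system span at least $(s+1)/2$ dimensions. By the Rado--Horn theorem, the system then has complexity at most one in the sense of Green and Tao \cite{GT}, so Fourier coefficients control it. This lets us replace the signal by an i.i.d.\ one, for which a comparison with the Haar design is possible.

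\paragraph{Unscrambled vs.\ scrambled designs.} The closest results are the universality theorems of \cite{DLS,DSL,WZF,GJKP}. Dudeja, Sen and Lu \cite{DSL} treat a broad class of designs, including a permuted DCT, assuming random column signs and an i.i.d.\ signal. Wang, Zhong and Fan \cite{WZF} allow deterministic signals, but place uniformly random signed permutations outside the transforms, which reorders the signal at random. Gorini, Jones, Kunisky and Pesenti \cite{GJKP} treat deterministic symmetric matrices with the constant direction projected out, using polynomial nonlinearities and a constant or Gaussian initialization. In each of these settings, the vector that reaches the transform is exchangeable. Our class of matrices is narrower, but we require neither exchangeability nor random signs, and the condition on the signal is necessary as well as sufficient.

\paragraph{Other related work.} Tree expansions were used to prove AMP universality in \cite{BLM}. Subsampled Hadamard designs were analyzed for linearized AMP in \cite{DB}, and numerical evidence for DCT designs appears in \cite{ABKZ}. Asymptotic freeness under Fourier conjugation is known for random diagonal matrices \cite{TCSV} and for randomly signed and permuted transforms \cite{AF}.

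\section{Preliminaries}\label{sec:prel}

\paragraph{Notation and definitions.} Coordinates are indexed from $0$. Functions and products of vectors act entrywise. We write $\av u$ for the average of the entries of $u$, and $Pu=u-\av u\one$. Vectors of length $d$ are on the \emph{input side}, and those of length $n$ are on the \emph{output side}. Limits are taken as $d\to\infty$ with $n/d=\delta$ fixed. We write $u\approx u'$ if $\|u-u'\|^2/d\to0$ in probability.

\paragraph{$W_2$ convergence and Fourier uniformity.} For an array $w$ with $N$ rows, $w\xrightarrow{W_2}W$ means that the empirical distribution of the rows converges to the law of $W$ in Wasserstein-2 distance. For $u\in\mathbb C^N$, let
\[
\un u=\sup_{\vartheta\in\R}\Big|\frac1N\sum_{j=0}^{N-1}u_je^{\ii\vartheta j}\Big| .
\]
A sequence $w\xrightarrow{W_2}W$ is \emph{Fourier uniform} if
\begin{equation}\label{eq:unif}
\un{\phi(w)-\E\{\phi(W)\}\one}\to0\qquad\text{for every bounded Lipschitz }\phi .
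\end{equation}
For a finite alphabet, this says that each level set is pseudorandom in the sense of the Gowers $U^2$ norm.

\paragraph{GLMs with DCT designs.} Let $(Q_N)_{aj}=\sqrt{(2-1_{\{a=0\}})/N}\,\cos(\pi a(j+\frac12)/N)$. Put $\chi_a(j)=\sqrt d\,(Q_d)_{aj}$ and $\psi_b(i)=\sqrt n\,(Q_n)_{ib}$. These are orthonormal bases for the inner product $\av{uu'}$, with entries bounded by $\sqrt2$. The design \eqref{eq:design} is
\begin{equation}\label{eq:A}
A=\frac1{\sqrt{nd}}\sum_{k<\min(n,d)}\lambda_k\,\psi_{\sigma(k)}\chi_{\sigma'(k)}^\T ,
\end{equation}
where $\sigma,\sigma'$ are independent uniform permutations. We assume that the empirical law of the $\lambda_k\ge0$ converges to a compactly supported law $\nu$ that is not concentrated at $0$, and that $\max_k\lambda_k\to\max\operatorname{supp}\nu$. We also assume $x^*\xrightarrow{W_2}X_*$ and $\varepsilon\xrightarrow{W_2}\mathcal E$. The vectors $\lambda,x^*,\varepsilon$ are deterministic; random ones independent of the permutations are covered by conditioning. We call this the \emph{DCT model}.

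Let $\ell_a$ be the singular value attached to $\chi_a$ (zero if there is none), so that $A^\T A\chi_a=\ell_a^2\chi_a$. Set $m=\av{\ell^2}$ and $\Delta=\lim\av{(\ell^2-m)^2}$.

In the \emph{Haar model}, the design is $A_H=O^\T\Lambda O'$ with independent Haar orthogonal $O,O'$. The signal and noise have i.i.d.\ entries distributed as $X_*$ and $\mathcal E$, independently of each other and of $A_H$.

\section{RI-GAMP with DCT Designs}

\paragraph{Algorithm.} RI-GAMP \cite{VKM} starts from $s^1=h_1(y)$ and iterates
\begin{equation}\label{eq:amp}
\begin{aligned}
x^t&=A^\T s^t-\sum_{i<t}\beta_{ti}\hat x^i, &\hat x^t&=f_t(x^1,\dots,x^t),\\
r^t&=A\hat x^t-\sum_{i\le t}\alpha_{ti}s^i, & s^{t+1}&=h_{t+1}(r^1,\dots,r^t,y).
\end{aligned}
\end{equation}
Let $\Psi_{ti}$ and $\Phi_{ti}$ be the empirical averages of $\partial f_t/\partial x_i$ and $\partial h_t/\partial r_i$ along the iterates. With $\kappa_{2j}$ the rectangular free cumulants of the design, the coefficients are the entries of
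\[
\alpha=\sum_{j\ge0}\kappa_{2j+2}\Psi(\Phi\Psi)^j,\qquad \beta=\delta\sum_{j\ge0}\kappa_{2j+2}\Phi(\Psi\Phi)^j .
\]
Each entry is a finite sum, since $\Phi\Psi$ is strictly lower triangular.

\paragraph{State evolution.} The recursion in \cite[Section 3]{VKM} defines parameters $\bar\mu_t,\bar\Omega_t,\bar\Sigma_t$ from $\delta,\nu$, the laws of $X_*,\mathcal E$, and the functions $q,f_t,h_t$. We will not need its form. Let $(X_1,\dots,X_t)$ equal $\bar\mu_tX_*$ plus an independent $\mathcal N(0,\bar\Omega_t)$ vector. Let $(G,R_1,\dots,R_t)\sim\mathcal N(0,\bar\Sigma_{t+1})$ be independent of $\mathcal E$. Set $Y=q(G,\mathcal E)$, $\hat X_t=f_t(X_1,\dots,X_t)$ and $S_t=h_t(R_1,\dots,R_{t-1},Y)$. We use two assumptions.
\begin{itemize}
\item[\textbf{(A1)}] The functions $q,f_t,h_t$ are Lipschitz. The partial derivatives of $f_t$, and those of $h_t(r_1,\dots,r_{t-1},q(g,\varepsilon))$ in $r_i$ and $g$, are continuous on sets of probability one under these laws.
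\item[\textbf{(A2)}] The denoisers are centered: $\E\hat X_t=\E S_t=0$ for all $t$.
\end{itemize}
Theorem 1 of \cite{VKM} states that in the Haar model, under (A1), almost surely for each $t$,
\begin{equation}\label{eq:SE}
\begin{aligned}
(x^1,\dots,x^t,\hat x^1,\dots,\hat x^t,x^*)&\xrightarrow{W_2}(X_1,\dots,X_t,\hat X_1,\dots,\hat X_t,X_*),\\
(r^1,\dots,r^t,s^1,\dots,s^{t+1},y)&\xrightarrow{W_2}(R_1,\dots,R_t,S_1,\dots,S_{t+1},Y).
\end{aligned}
\end{equation}
By the tower property, the posterior mean denoisers of \cite{VKM} satisfy (A2) whenever $\E X_*=\E h_1(Y)=0$.

\paragraph{Main result.} Below, $D_n$ and $D_d$ are diagonal matrices of independent uniform signs, independent of $A$.

\begin{theorem}\label{thm:main}
In the DCT model, the following are equivalent.
\begin{itemize}
\item[(i)] $\E X_*=0$ and $x^*$ is Fourier uniform.
\item[(ii)] For every Fourier uniform noise and all $q,f_t,h_t$ satisfying (A1)--(A2), the limits \eqref{eq:SE} hold in probability for every $t$.
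\item[(iii)] For $y=Ax^*$, $h_1(y)=y$, $h_2=0$ and every $f_1$ satisfying (A1)--(A2), the limits \eqref{eq:SE} hold in probability for $t=1$.
\end{itemize}
For the design $D_nAD_d$, statement (ii) holds for every Fourier uniform signal, without assuming (A2) or $\E X_*=0$.
\end{theorem}

In particular, under (i) the error $\|\hat x^t-x^*\|^2/d$ in (ii) tends to $\E(\hat X_t-X_*)^2$, while each product with $A$ costs $O(d\log d)$ operations.

\paragraph{General first-order methods.} Let $w$ denote $x^*$ on the input side and $\varepsilon$ on the output side. A \emph{first-order method} builds a fixed number of vectors by two kinds of steps:
\begin{itemize}
\item multiply an earlier vector by $A$ or $A^\T$;
\item form $f(u^1,\dots,u^k,w)$ from $k\ge0$ earlier vectors on one side. Here $f$ is continuous, Lipschitz in $(u^1,\dots,u^k)$ uniformly in $w$, and $|f(0,w)|\le C(1+|w|)$.
\end{itemize}
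Such steps can also generate the observation \eqref{eq:glm}. The method is \emph{centered} if it multiplies by $AP$ and $A^\T P$ instead. Its \emph{limit} is the $W_2$ limit in probability of all its vectors together with $w$, on each side.

\begin{theorem}\label{thm:fom}
\begin{itemize}
\item[(a)] If $x^*$ and $\varepsilon$ are Fourier uniform, every centered first-order method has a deterministic limit, which is the same in the DCT and Haar models.
\item[(b)] For the design $D_nAD_d$, the same holds for every first-order method, centered or not.
\item[(c)] Suppose that $\Delta>0$ and that every first-order method has the same limit on $D_nAD_d$ as in the Haar model. Then $x^*$ is Fourier uniform.
\end{itemize}
\end{theorem}

Section \ref{sec:sketch} outlines the proofs, which are given in Appendices \ref{app:comp}--\ref{app:aux}.

\paragraph{Scope.} The results concern a fixed number of iterations, and we do not identify the limiting dynamics for signals that are not Fourier uniform. The method used to prove Theorem \ref{thm:fom}(c) reads $x^*$. We do not prove that converse for RI-GAMP alone on the signed design.

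\section{Examples}\label{sec:ex}

In this section, $F$ is a Riemann integrable function on the unit interval or the unit square.

\paragraph{Signals that are Fourier uniform.} An i.i.d.\ signal is almost surely Fourier uniform. So is a signal made of $K$ constant pieces of equal length, whose levels are the first $K$ terms of an i.i.d.\ sequence, however slowly $K\to\infty$. Indeed, the exponential sum in \eqref{eq:unif} factorizes and is bounded by that of the levels. Thus long-range correlation is no obstacle in itself.

For irrational $\gamma$, the chirp $x^*_j=F(\gamma j^2\bmod1)$ is Fourier uniform. Weyl differencing gives $\un{(e^{2\pi\ii k\gamma j^2})_j}\to0$ for each integer $k\ne0$, and $\phi\circ F$ lies between two trigonometric polynomials with nearly equal integrals. Chirps are the standard example of structure that Fourier coefficients miss \cite{Gow}. By Theorem \ref{thm:main}, this structure never affects state evolution.

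\paragraph{Signals that are not.} Take independent signs on the first half of the coordinates and zeros on the second. Then $\un{x^*}\to0$, but $|x^*|$ is the indicator of an interval. So a flat spectrum of the signal itself is not enough.

Next let $d=N^2$, and scan an image row by row: $x^*_{kN+l}=F(k/N,l/N)$. At the frequency $\vartheta=2\pi(a/N^2+b/N)$, the exponential sum of $x^*$ tends to the $(a,b)$ Fourier coefficient of $F$. Hence $x^*$ is Fourier uniform only if $F$ is almost everywhere constant. In the high-resolution limit, an image measured with \eqref{eq:design} therefore lies outside the state evolution theorem, even after its mean is removed.

\paragraph{A deterministic remedy.} Let $d$ be prime and reorder the samples $F(j/d)$ by $j\mapsto j^{-1}\bmod d$, fixing $0$. The result is Fourier uniform for every $F$. The argument is the one for chirps, with Weil's bound on Kloosterman sums in place of Weyl differencing.

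\section{Proof Sketch of Theorems \ref{thm:main} and \ref{thm:fom}}\label{sec:sketch}

Consider a finite forest with vertex set $V=V_n\sqcup V_d$ and edge set $E$, where each edge $e$ joins $u(e)\in V_n$ to $v(e)\in V_d$. Give each vertex a weight $\phi_v$ in $[-1,1]^n$ or $[-1,1]^d$, according to its side. Define
\[
\val(A,\phi)=d^{|E|}\Avg_{(i_v)}\ \prod_{v\in V}\phi_v(i_v)\prod_{e\in E}A_{i_{u(e)}i_{v(e)}},
\]
where each $i_v$ ranges over the coordinates of its side. For a set $S$ of vertices on one side, put $\phi_S=\prod_{v\in S}\phi_v$. The central estimate holds for arbitrary weights.

\begin{proposition}\label{prop:comp}
Let $A'$ be obtained from \eqref{eq:A} by changing the signs of any fixed set of the $\lambda_k$. For any two families of weights $\phi,\phi'$, we have $|\E\val(A',\phi')|\le C$ and
\[
|\E\val(A,\phi)-\E\val(A',\phi')|\le C\max_S\un{\phi_S-\phi'_S}+C\,\frac{(\log d)^{|E|}}d ,
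\]
where $C$ depends only on the forest, $\delta$ and a bound on the $\lambda_k$.
\end{proposition}

\paragraph{Idea of the proof.} Proposition \ref{prop:comp} lets us make the signal and noise i.i.d., and give the singular values random signs. Once the constant vectors are projected out, the resulting design is delocalized, and its diagrams have the same limits as those of the Haar design. A conditioning argument in the Haar model shows that every polynomial iterate is a polynomial in asymptotically Gaussian vectors. This permits approximation of Lipschitz functions and yields Theorem \ref{thm:fom}(a)--(b), hence the positive part of Theorem \ref{thm:main}.

For the converse, a large DCT coefficient of $u$ puts a sinusoid of random frequency into $Au$. The characteristic function of a sinusoid has a zero, so $Au$ cannot be Gaussian. We apply this first to $x^*$ and then to $f_1(x^1)$.

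\appendix

\section{Background}

We use three known theorems and three elementary facts.

\paragraph{(F1) Rado--Horn theorem \cite{Horn}.} If every subfamily $S$ of a finite family of vectors satisfies $|S|\le2\rank S$, then the family splits into two linearly independent sets.

\paragraph{(F2) Graph sums \cite{BS,MS}.} Give each vertex of a fixed multigraph an index with $O(d)$ values, and each edge a matrix of operator norm $O(1)$. The \emph{graph sum} is the sum, over all indices, of the product of the corresponding matrix entries. If the graph is connected and has no bridge, the graph sum is $O(d)$. Loops are allowed throughout, and add two to the degree.

\paragraph{(F3) Combinatorial central limit theorem \cite{Hoe}.} Let $c\in\R^d$ have bounded entries and empirical variance tending to $\Delta$. Let $u\in\R^d$ satisfy $\max_a|u_a|\to0$, $\sum_au_a^2\to\rho$ and $\sum_au_a=o(\sqrt d)$. For a uniform permutation $\sigma$, the sum $\sum_a(c_{\sigma(a)}-\av c)u_a$ converges in law to $\mathcal N(0,\Delta\rho)$. When $\Delta\rho=0$, this is Chebyshev's inequality.

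\paragraph{(F4)} If $u$ has independent, centered, uniformly bounded entries, then $\un u\to0$ almost surely. This follows from Hoeffding's inequality on a grid of $N^2$ frequencies.

\paragraph{(F5)} By the product formula for cosines, $\chi_a\chi_b$ is a combination of at most two basis vectors. Moreover, $\chi_a^2-\one$ is either zero or $\pm\chi_k/\sqrt2$, and each $k$ arises from at most two values of $a$.

\paragraph{(F6)} If $u\in\R^d$ has bounded entries and $\max_a|\av{\chi_au}|\to0$, then $\un u\to0$. Indeed, for $\vartheta\in[0,\pi]$, summing a geometric series shows that the coefficient of $(e^{\ii\vartheta j})_j$ on $\chi_a$ is $O(1/(1+|a-\vartheta d/\pi|))$. Hence $\un u\le C\log K\max_a|\av{\chi_au}|+CK^{-1/2}$ for all $K\ge2$.

\section{Proof of Proposition \ref{prop:comp}}\label{app:comp}

\subsection{Averaging over the Permutations}

Insert \eqref{eq:A}, with an index $k_e$ for each edge, and group the terms by the partition $\pi$ of $E$ into level sets of $e\mapsto k_e$. The blocks of $\pi$ receive distinct uniformly random frequencies, independently on the two sides. Removing distinctness by M\"obius inversion gives
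\begin{equation}\label{eq:expand}
\E\val(A,\phi)=\sum_\pi\sum_{\rho,\rho'\ge\pi}c_{\pi\rho\rho'}\,d^{-|\pi|}H_d(\rho)H_n(\rho'),\qquad
H_d(\rho)=\sum_a\prod_{v\in V_d}\Big\langle\phi_v\prod_{e\ni v}\chi_{a_e}\Big\rangle .
\end{equation}
Here $\rho,\rho'$ are coarsenings of $\pi$, the map $a:E\to\{0,\dots,d-1\}$ is constant on the blocks of $\rho$, and $H_n$ is defined likewise from $V_n$ and $\psi$. With $\mu$ the M\"obius function and $(n)_k$ the falling factorial,
\[
c_{\pi\rho\rho'}=\delta^{-|E|/2}\mu(\pi,\rho)\mu(\pi,\rho')\frac{d^{|\pi|}}{(n)_{|\pi|}(d)_{|\pi|}}\sum_{(k_B)\text{ distinct}}\ \prod_{B\in\pi}\lambda_{k_B}^{|B|}.
\]
These coefficients are bounded. If all blocks of $\pi$ have even size, they are the same for $A$ and $A'$.

\subsection{Passing to Cyclic Groups}

On the input side let $\G=\Z_{4d}$. Identify the coordinate $j$ with $2j+1\in\G$, and extend the weights by zero. In these coordinates $\chi_a(j)=\sqrt2\cos(2\pi aj/4d)$ for $a\ge1$. For a block of size $p$, the sum over its frequency can thus be written as a sum of products of these cosines over $a\in\G$, with the multiplier
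\[
1_{[1,d-1]}(a)+2^{-p/2}1_{\{0\}}(a)\quad(p\text{ odd}),\qquad
\tfrac14+(2^{-p/2}-\tfrac12)1_{\{0\}}(a)\quad(p\text{ even}).
\]
The first formula is valid for all $p$. The second follows because, for even $p$, the product is invariant under $a\mapsto-a$ and $a\mapsto a+2d$, and vanishes at $a=d$.

Write $\mathbf e(z)=e^{2\pi\ii z/|\G|}$. Expand the cosines and $1_{[1,d-1]}$ in characters. The Fourier coefficients of the latter have absolute sum $O(\log d)$. Then $H_d(\rho)$ is a linear combination of terms
\begin{equation}\label{eq:T}
T=\sum_{a\in\G^{\rho_0}}\Avg_{j\in\G^{V_d}}\mathbf e(j\cdot Ma-h\cdot a)\prod_{v\in V_d}\phi_v(j_v),\qquad (Ma)_v=\sum_{e\ni v}\epsilon_ea_e .
\end{equation}
Here $\epsilon\in\{\pm1\}^E$, the set $\rho_0\subset\rho$ consists of the blocks whose frequency is not pinned to zero, and $h\in\G^{\rho_0}$. In $Ma$, a vector indexed by $\rho_0$ is viewed as a function on $E$ that is constant on these blocks and zero elsewhere. The coefficients do not depend on the weights, and their absolute sum is $O((\log d)^{|E|})$. If all blocks of $\rho$ are even, this sum is $O(1)$ and $h=0$.

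On the output side use $\Z_{4n}$, and identify the coordinate $i$ with $i$. Absorb the normalization at $i=0$ into the value $\phi_u(0)$. The frequencies $\pm(2b+1)$ are the odd residues, so every block has the multiplier $(1-(-1)^a)/4$. Thus $H_n(\rho')$ is a bounded combination of terms $T'$ of the form \eqref{eq:T}, with signs $\epsilon'$, a map $M'$, no pinned blocks, and $h\in\{0,2n\}^{\rho'}$.

\subsection{The Leading Terms}

Regard $M,M'$ as linear maps on $\Q^E$. Removing the leaves of the forest one at a time shows that
\begin{equation}\label{eq:peel}
\text{if $Ma$ and $M'a$ are both zero (both integral), then $a$ is zero (integral).}
\end{equation}
Let $K=\ker M\cap\Q^{\rho_0}$ and $K'=\ker M'\cap\Q^{\rho'}$. These are subspaces of $\Q^\pi\subset\Q^E$, and $K\cap K'=0$.

The sum over $a$ in \eqref{eq:T} gives a factor $|\G|^{|\rho_0|}$ and restricts $j$ to the solutions of
\begin{equation}\label{eq:sys}
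j\cdot Ma=h\cdot a\qquad\text{for all }a\in\Z^{\rho_0}.
\end{equation}
This integer system has rank $|\rho_0|-\dim K$. By the Smith normal form, $T=O(d^{\dim K})$, and similarly $T'=O(d^{\dim K'})$. Hence the pairs $(T,T')$ with $\dim K+\dim K'<|\pi|$ contribute $O((\log d)^{|E|}/d)$ to \eqref{eq:expand}. It remains to treat the pairs with
\begin{equation}\label{eq:lead}
K\oplus K'=\Q^\pi .
\end{equation}
This condition has two consequences.

First, all blocks are even. Since the graph is a forest, there are signs $\eta\in\{\pm1\}^V$ with $\eta_{v(e)}\epsilon_e=\eta_{u(e)}\epsilon'_e=:\zeta_e$ for every edge. The functional
\[
\sum_e\zeta_ea_e=\sum_{v\in V_d}\eta_v(Ma)_v=\sum_{u\in V_n}\eta_u(M'a)_u
\]
vanishes on $K$ and on $K'$, hence on the indicator of each block of $\pi$. So the blocks of $\pi$, and of its coarsenings, have even size. The remaining terms therefore have bounded coefficients, which agree for $A$ and $A'$. This already proves $|\E\val(A',\phi')|\le C$.

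Second,
\begin{equation}\label{eq:split}
\text{for each }a\in\Q^{\rho_0}\text{ there is }a'\in\Q^{\rho_0}\text{ with }Ma'=Ma\text{ and }M'a'=0 .
\end{equation}
Indeed, take the $K'$-component of $a$, which lies in $\Q^{\rho_0}$ because $K$ does. The same statement holds with the sides exchanged. We argue below for $T$; the argument for $T'$ is identical except where noted.

By \eqref{eq:split} and \eqref{eq:peel}, every integer vector in $M\Q^{\rho_0}$ lies in $M\Z^{\rho_0}$. Thus $\Z^{V_d}/M\Z^{\rho_0}\cong\Z^k$ for some $k$. Let $L_v\in\Z^k$ be the image of $\eta_v$ times the $v$-th unit vector. Over $\G$ or $\Q$, the homogeneous solutions of \eqref{eq:sys} are then parametrized bijectively by $j_v=\eta_vL_v\cdot z$. So either \eqref{eq:sys} has no solution and $T=0$, or for a particular solution $j^0$,
\begin{equation}\label{eq:forms}
T=|\G|^{\dim K}\Avg_{z\in\G^k}\prod_{v\in V_d}\phi_v(j^0_v+\eta_vL_v\cdot z).
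\end{equation}

\subsection{The Linear Forms Have Complexity at Most One}

\begin{lemma}\label{lem:rank}
If $S\subset V_d$ is nonempty and the vectors $L_v$, $v\in S$, are distinct, then $|S|\le2\rank(L_v:v\in S)-1$.
\end{lemma}

\begin{proof}
Consider the space
\[
\mathcal U=\Big\{p\in\Q^V:\ \sum_{e\in B}\zeta_e\,(p_{v(e)}-p_{u(e)})=0\ \text{ for all }B\in\rho_0\Big\}.
\]
With $j_v=\eta_vp_v$ on $V_d$ and $i_u=\eta_up_u$ on $V_n$, its equations read $j\cdot Ma=i\cdot M'a$ for $a\in\Q^{\rho_0}$. By \eqref{eq:split}, they force $j\cdot Ma=j\cdot Ma'=i\cdot M'a'=0$. Conversely, any such $j$ extends to $\mathcal U$ by $i=0$. So the restriction of $\mathcal U$ to $V_d$ is $\{(L_v\cdot z)_v:z\in\Q^k\}$. Its restriction to $S$ has dimension $R=\rank(L_v:v\in S)$ and separates the points of $S$.

Add edges, belonging to no block, to make the forest a tree. A vector $p$ is determined by one value and its increments along the edges. The increments obey one equation per block, and the blocks are disjoint. Hence $\mathcal U$ is spanned by $\one$ and by vectors with at most two nonzero increments. Choose $R-1$ of the latter that, with $\one$, span the restriction to $S$. Cutting the edges on which they change leaves at most $2R-1$ subtrees, and the chosen vectors are constant on each. Since they separate $S$, each subtree contains at most one point of $S$.
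\end{proof}

Group the vertices into classes with equal $L_v$. If $L_v=L_{v'}$, then \eqref{eq:sys} gives $\eta_vj_v-\eta_{v'}j_{v'}=h\cdot a$ for a fixed integer vector $a$. On the input side, this means $j_v=\pm j_{v'}$. On the output side, it means $i_u=\pm i_{u'}$ or $i_u=2n\pm i_{u'}$. Unless the map is the identity, it moves the set of genuine coordinates off itself, apart from at most one point. So the product of the weights in a class $S$ is a function of a single form, and one of two cases holds, independently of the weights. Either the product is supported on at most one point, or it equals $\phi_S$ outside at most one point.

Now replace $\phi$ by $\phi'$ in \eqref{eq:forms}, one class at a time. Each step produces an average in which one form $L$ carries a function $\theta$ whose normalized Fourier coefficients on $\G$ satisfy
\[
\max_\xi|\hat\theta(\xi)|\le\max_S\un{\phi_S-\phi'_S}+C/d ,
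\]
while the other forms carry functions bounded by one.

By Lemma \ref{lem:rank}, $L\neq0$, and any $s$ of the other distinct forms have rank at least $s/2$ modulo $L$. By (F1), they split into two sets, each independent modulo $L$. Neither set spans $L$. We can therefore choose $z_1,z_2\in\Z^k$, orthogonal to the first and second set respectively, with $L\cdot z_1=L\cdot z_2=c\ge1$. Substitute $z+sz_1+tz_2$ for $z$, and average over $s,t\in\G$. For fixed $z$, we obtain
\[
\Big|\Avg_{s,t}\theta\big(j\pm c(s+t)\big)g_1(t)g_2(s)\Big|
\le\sum_\xi|\hat\theta(\xi)|\,|\hat g_1(\mp c\xi)|\,|\hat g_2(\mp c\xi)|\le c\max_\xi|\hat\theta(\xi)| ,
\]
where $|g_1|,|g_2|\le1$. The last step uses Cauchy--Schwarz, Parseval, and the fact that $\xi\mapsto c\xi$ is at most $c$-to-one. This is the standard generalized von Neumann estimate in complexity one \cite{GT}.

By \eqref{eq:lead}, $d^{-|\pi|}TT'$ is a constant times a product of two averages as in \eqref{eq:forms}. Both are bounded by one and both obey this estimate, which proves the proposition. \qed

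\section{Proof of Theorem \ref{thm:fom}}

Until Section \ref{sec:c}, the side information $w$ is Fourier uniform in the DCT model. We allow its entries to be vectors of a fixed dimension. For a design $A$, write $A^\circ=PAP$. A \emph{tree polynomial} is an expression built from vectors $\phi(w)$, with $\phi$ bounded and Lipschitz, by linear combinations, entrywise products, and multiplication by $A^\circ$ or its transpose.

\subsection{Flat Designs}

This subsection is a rectangular analogue of the result of \cite{GJKP} on ``punctured'' symmetric matrices, and the idea of projecting out $\one$ is taken from there. The entrywise condition follows \cite{DSL,WZF}.

Let $\mathcal A=\left(\begin{smallmatrix}0&A\\A^\T&0\end{smallmatrix}\right)$, and define $\mathcal B$ in the same way from $A^\circ$. Let $\mathcal C_k=(\sum_l\lambda_l^k)\diag(I_n/n,I_d/d)$ for even $k$, and $\mathcal C_k=0$ for odd $k$. A sequence of designs of bounded norm is \emph{flat} if, for each $k\ge1$, all entries of $\mathcal B^k-\mathcal C_k$ have size at most $d^{-1/2+o(1)}$. From now on, $A'$ denotes \eqref{eq:A} with independent uniform signs on the $\lambda_k$.

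\begin{lemma}\label{lem:flat}
Almost surely, $A_H$ and $A'$ are flat.
\end{lemma}

\begin{proof}
In both cases $\E\mathcal A^k=\mathcal C_k$, and each entry has sub-Gaussian fluctuations at scale $d^{-1/2}$. For $A_H$, this is concentration of Haar measure. For $A'$, it is the bounded differences inequality, since one sign flip or transposition changes an entry by $O(1/d)$.

Also $\|\mathcal A^k\one\|_\infty\le d^{o(1)}$ for the constant vector of either side. For $A_H$, this is again concentration. For $A'$, the matrix $\mathcal A^k$ maps each $\chi_a$ or $\psi_b$ to a bounded multiple of another such vector. The constant vectors are $\chi_0$ and $\sum_b\av{\psi_b}\psi_b$, and $\av{\psi_b}=O(1/(b+1))$ by the Dirichlet kernel formula.

Expanding the projections writes $\mathcal B^k-\mathcal A^k$ as $O(1)$ terms $(c/d)(\mathcal A^l\one)(\mathcal A^{l'}\one)^\T$, with bounded $c$ and constant vectors of either side. Their entries are at most $d^{-1+o(1)}$.
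\end{proof}

Let $\Gamma$ be a connected rooted multigraph whose vertices are assigned to the two sides. Each edge carries a power $\mathcal B^k$, $k\ge1$, with $k$ odd exactly when the edge joins different sides. Let $z_\Gamma$ be the vector obtained by fixing the index of the root in the graph sum.

\begin{lemma}\label{lem:graph}
There is a constant $t_\Gamma$, depending only on $\Gamma,\nu,\delta$, such that $\|z_\Gamma-t_\Gamma\one\|^2/d\to0$ for every flat sequence.
\end{lemma}

\begin{proof}
We induct on the number of edges, starting from $z_\Gamma=\one$. If a non-root vertex has degree one, then $z_\Gamma=0$, because $\mathcal B\one=0$. If a non-root vertex has degree two, summing over its index merges two edges. If the root has degree one, then $z_\Gamma=\mathcal B^kz_{\Gamma'}$ for a smaller graph $\Gamma'$, and we take $t_\Gamma=0$.

Otherwise, let $z^\circ$ be obtained by replacing each $\mathcal B^k$ with $\mathcal B^k-\mathcal C_k$. Then $\|z^\circ\|^2$ is the graph sum of two copies of $\Gamma$ glued at the root. All degrees there are at least three, so $\|z^\circ\|^2=o(d)$ by Lemma \ref{lem:aux}. On the other hand, a factor $\mathcal C_k$ contracts its edge. So $z^\circ-z_\Gamma$ is a combination of vectors of graphs with fewer edges, and its coefficients converge to limits determined by $\nu,\delta$.
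\end{proof}

\subsection{Tree Polynomials}

\begin{lemma}\label{lem:tau}
For each tree polynomial $p$ there is a constant $\tau(p)$ with the following property. In both the DCT and Haar models, $\bar p=p-\tau(p)\one$ satisfies $\av{\bar p}\to0$ and $\av{A\bar p}\to0$ in probability. On the output side, $A$ is replaced by $A^\T$.
\end{lemma}

\begin{proof}
First fix a flat sequence and let $w$ be i.i.d. The vector $p$ is a combination of rooted tree sums with vertex weights $\phi_v(w)$. By the moment--cumulant formula, $\E\prod_v\phi_v(w_{i_v})$ is a sum over partitions of the vertices that respect sides. Each term is a product of joint cumulants, times the indicator that $i_v$ is constant on each class. Thus $\E p$ is a fixed combination of vectors $z_\Gamma$. By Lemma \ref{lem:graph}, $\|\E\bar p\|^2=o(d)$ for a constant $\tau(p)$ that is the same for all flat sequences. Only partitions linking two trees contribute to the variance of $\av p$. Each gives $O(d^{-2})$ times a connected graph sum, which is $O(d)$ by Lemma \ref{lem:graph}. Hence $\av{\bar p}\to0$ in $L^2$.

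Let $\bar p'$ be computed from an independent copy of $w$. Then $\bar p\bar p'$ is a tree polynomial in the doubled side information, and $\E\av{\bar p\bar p'}=\av{(\E\bar p)^2}\to0$. So $\E\av{\bar p\bar p'}^2\to0$, and
\[
\E\av{A\bar p}^2\le n^{-2}\|A^\T\one\|^2\,\|\E\bar p\bar p^\T\|_F\le C\big(\E\av{\bar p\bar p'}^2\big)^{1/2}\to0 .
\]
By Lemma \ref{lem:flat}, this proves the claim in the Haar model, and also for $A'$ with i.i.d.\ $w$.

Let $Z$ be $\av{\bar p}$ or $\av{A\bar p}$. Expanding a projection in $A^\circ$ either leaves an edge end in place or moves it to a new leaf of weight $\one$. So $Z$ and its powers are fixed combinations of values of forests, with weights of the form $\phi(w)$. For $A'$ and i.i.d.\ $w$, Proposition \ref{prop:comp} gives $\E Z^4\le C$, whence $\E Z^2\to0$. Now apply the proposition conditionally on the signs and on the i.i.d.\ side information. Products of bounded Lipschitz functions are bounded and Lipschitz, so \eqref{eq:unif} and (F4) show that its right side tends to zero in mean. Therefore $\E Z^2\to0$ in the DCT model.
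\end{proof}

Write $p\equiv p'$ if $\tau((p-p')^2)=0$; then $p\approx p'$ in both models. This relation is preserved by sums, by products (Cauchy--Schwarz for $\tau$), and by multiplication by $A^\circ$ or its transpose. The next lemma uses the conditioning technique of \cite{Bol,RSF}.

\begin{lemma}\label{lem:gauss}
Given finitely many tree polynomials, there is a finite tuple $\xi$ of tree polynomials on each side such that:
\begin{itemize}
\item[(1)] each given polynomial is equivalent to a polynomial in $\xi$ whose coefficients are bounded Lipschitz functions of $w$;
\item[(2)] in both models, the empirical law of $(w,\xi)$ converges weakly in probability to that of $(W,Z)$, with $Z$ standard Gaussian and independent of $W$, and all moments of $\xi$ converge.
\end{itemize}
\end{lemma}

\begin{proof}
Work in the Haar model and follow the construction of the given polynomials. On each side we keep a $\tau$-orthonormal list, initially $\{\one\}$. It consists of polynomials as in (1) and contains the entries of $\xi$ found so far. We maintain the following invariance: given $w$ and the listed vectors, the law of $A^\circ$ is invariant under $A^\circ\mapsto RA^\circ R'^\T$, for orthogonal $R,R'$ fixing the listed vectors.

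Only a matrix product needs attention, say $A^\circ u$ with $u$ as in (1). Orthonormalize $u$ against the input list with respect to $\tau$, and append the result unless the residual is equivalent to zero. This reveals nothing new, and now $u\equiv u'$ with $u'$ in the span of that list. Next subtract from $A^\circ u'$ its $\tau$-projection on the output list. If the residual is equivalent to zero, we are done. Otherwise, normalize it to $\xi'$.

The conditional law of $\xi'$ is invariant under rotations fixing the output list. By Lemma \ref{lem:tau}, $\|\xi'\|^2/n\to1$, and the component of $\xi'$ in the span of that list has norm $o(\sqrt n)$. So we can couple $\xi'\approx g$, with $g$ a standard Gaussian vector independent of $w$ and the lists. Append $\xi'$ to the list and to $\xi$. The invariance persists, since rotations fixing the enlarged lists leave the newly revealed vector $A^\circ u'$ unchanged.

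This proves (1), and the weak convergence in the Haar model. All empirical moments of $\xi$ have finite limits by Lemma \ref{lem:tau}, so uniform integrability gives $\tau(\phi(w)\xi^{\mathbf k})=\E\phi(W)\,\E Z^{\mathbf k}$ for each multi-index $\mathbf k$. The same limits hold in the DCT model. There, (2) follows from the method of moments, applied with weights $\phi\ge0$.
\end{proof}

\subsection{Proof of Parts (a) and (b)}

We claim that for each vector $u$ of a centered method and each $\eta>0$, some tree polynomial $p$ satisfies $\|u-p\|^2/d\le\eta$ with probability tending to one, in both models. We induct on the steps.

For a matrix product, $\|APu-APp\|\le C\|u-p\|$. Moreover, $APp-A^\circ p=\av{APp}\one$, and $\av{APp}=\av{A\bar p}-\av{\bar p}\av{A\one}\to0$ by Lemma \ref{lem:tau}.

For a step $f(u^1,\dots,u^k,w)$, the Lipschitz property lets us replace the $u^l$ by tree polynomials, and then by polynomials in $(w,\xi)$ from Lemma \ref{lem:gauss}. The result is $g(w,\xi)$, with $g$ continuous and $|g|\le C(1+|w|+|\xi|^K)$ for some $K$. Polynomials in $Z$ with bounded Lipschitz coefficients in $W$ are dense in $L^2(W,Z)$. Choose one, $g'$, close to $g$. By weak convergence and uniform integrability, $\av{(g-g')^2(w,\xi)}\to\E(g-g')^2(W,Z)$ in both models. This proves the claim.

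For each $\eta$, the approximants and $w$ have a common deterministic $W_2$ limit in the two models. By the claim, these limits are Cauchy as $\eta\to0$. This proves (a).

For (b), append the signs to $w$. The enlarged side information is almost surely Fourier uniform, by (F4) and the decomposition $\phi(w,s)=\phi_0(w)+s\phi_1(w)$. Replace each product $D_nAD_du$ by $D_nAP(D_du)$, and likewise for the transpose. This gives a centered method on $A$, to which (a) applies.

In the Haar model, $D_nA_HD_d$ has the law of $A_H$ and is independent of the signs. Thus each vector $u$ of the original method is independent of the signs, and $\av{D_du}\to0$ (or $\av{D_nu}\to0$). By induction, the two methods agree up to $\approx$. Hence these averages vanish in the limit of the centered method. By (a), they also vanish in the DCT model, so the two methods agree there as well. \qed

\subsection{Proof of Part (c)}\label{sec:c}

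Fix a bounded Lipschitz $\phi$. Let $\theta=\phi(x^*)-\E\phi(X_*)\one$, $\Theta=\diag(\theta)$ and $N=A^\T A-mI$. On the signed design, a first-order method computes the bounded statistic $\av{(D_dND_d\Theta)^4\one}$, up to $o(1)$. Its mean is $d^{-1}\E\tr(N\Theta)^4$. In the Haar model this mean tends to zero, by asymptotic freeness. By hypothesis, it does so in the DCT model too.

Put $U_{ab}=\av{\chi_a\theta\chi_b}$ and $c_a=\ell_a^2-m$. Then
\[
\E\tr(N\Theta)^4=\sum_{a_1,\dots,a_4}\E\{c_{a_1}c_{a_2}c_{a_3}c_{a_4}\}\,U_{a_1a_2}U_{a_2a_3}U_{a_3a_4}U_{a_4a_1}.
\]
If the indices induce the partition $\pi$ of $\{1,2,3,4\}$, the expectation is $\prod_{B\in\pi}\av{c^{|B|}}+O(1/d)$ and depends only on $\pi$. For each $\pi$, the sum of the $U$-products is $O(d)$, by M\"obius inversion and (F2). Since $\av c=0$, partitions with a singleton contribute $O(1)$. By (F5) and Bessel's inequality, $\sum_aU_{aa}^2\le2d\av\theta^2+O(1)=o(d)$. Up to a constant, this bounds the contribution of each remaining partition other than $\{1,3\},\{2,4\}$. Therefore
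\[
d^{-1}\E\tr(N\Theta)^4=\Delta^2d^{-1}\sum_{a,b}U_{ab}^4+o(1).
\]
Finally, $\av{\chi_k\theta}=d^{-1}\sum_{a,b}U_{ab}\av{\chi_a\chi_b\chi_k}$, and by (F5) only $O(d)$ terms are nonzero. H\"older's inequality gives $\max_k|\av{\chi_k\theta}|^4\le Cd^{-1}\sum_{a,b}U_{ab}^4\to0$. By (F6), $x^*$ is Fourier uniform. \qed

\section{Proof of Theorem \ref{thm:main}}

\subsection{Sufficiency}

Assume (i). Define an auxiliary centered method from \eqref{eq:glm} and \eqref{eq:amp}: apply $P$ before each matrix product, and replace $\alpha,\beta$ by their state evolution values.

In either model, suppose that RI-GAMP has the limit \eqref{eq:SE} up to some step. The next vector to be multiplied then has vanishing mean, by (A2) and $\E X_*=0$. The next coefficients converge to their state evolution values, because the derivatives in (A1) are bounded and almost surely continuous. So if RI-GAMP and the auxiliary method agree up to $\approx$ before this step, they also agree after it.

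In the Haar model, \eqref{eq:SE} holds by \cite[Theorem 1]{VKM}. Hence the two methods agree, and the auxiliary method has the limit \eqref{eq:SE}. By Theorem \ref{thm:fom}(a), it has this limit in the DCT model. Induction with the preceding paragraph transfers the limit to RI-GAMP, which proves (ii). For $D_nAD_d$, omit the centering and use Theorem \ref{thm:fom}(b). Statement (iii) is a special case of (ii).

\subsection{Necessity}

\begin{lemma}\label{lem:bessel}
Let $u\in\R^d$ be a function of $\sigma'$ with $\|u\|^2\le Cd$. If the empirical law of $Au$ converges weakly in probability to a Gaussian law, possibly degenerate, then $\max_a\ell_a|\av{\chi_au}|\to0$ in probability.
\end{lemma}

\begin{proof}
Condition on $\sigma'$. Then $Au=\sum_{b<n}c_b\psi_{\sigma(b)}$, where $\|c\|=O(1)$ and the nonzero $c_b$ are the nonzero numbers $\delta^{-1/2}\ell_a\av{\chi_au}$. Let $|c_{b_0}|$ be the largest. Composing $\sigma$ with the transposition of $b_0$ and an independent uniform index $b'$ preserves its law, and adds
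\[
(c_{b_0}-c_{b'})(\psi_{\sigma(b')}-\psi_{\sigma(b_0)})
\]
to $Au$. Here $\E|c_{b'}|=O(n^{-1/2})$, and $\sigma(b')$ is uniform and independent of $\sigma$. Hence
\begin{equation}\label{eq:cf}
\big|\E\{e^{\ii s(Au)_i}\mid\sigma'\}\big|\le\Big|\frac1n\sum_be^{\ii sc_{b_0}\psi_b(i)}\Big|+O(|s|n^{-1/2}).
\end{equation}
Take $s=z_0/(\sqrt2c_{b_0})$, where $z_0$ is the first positive zero of the Bessel function $J_0$. The Jacobi--Anger expansion gives $e^{\ii z_0\cos\vartheta}=2\sum_{k\ge1}\ii^kJ_k(z_0)\cos k\vartheta$. The sum $\sum_b\cos(\pi ki(b+\frac12)/n)$ vanishes unless $2n$ divides $ki$, which happens for at most $k$ values of $i$. As $\sum_kk|J_k(z_0)|<\infty$, the first term on the right of \eqref{eq:cf} has average $O(1/n)$ over $i$.

Thus, on the event $|c_{b_0}|\ge\eta$, the conditional mean of the empirical characteristic function is $o(1)$ at some point with $|s|\le z_0/\eta$. But the supremum distance on this interval between the empirical and the Gaussian characteristic functions tends to zero in mean. The Gaussian one is bounded away from zero there. So the event has vanishing probability.
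\end{proof}

Assume (iii), and put $\gamma_a=\av{\chi_ax^*}$. Since $y=Ax^*$ has a Gaussian limit, $\max_a\ell_a|\gamma_a|\to0$ in probability. Each $\ell_a$ exceeds a positive constant with probability bounded below. Hence $\max_a|\gamma_a|\to0$, and $a=0$ gives $\E X_*=0$.

Let $f_1$ be $\cos(sx)$ or $\sin(sx)$, minus the constant required by (A2). We have $x^1=A^\T Ax^*$ and $r^1=A(f_1(x^1)-\alpha_{11}x^*)$. The vector in parentheses depends only on $\sigma'$, and $\alpha_{11}$ is bounded. Since $r^1$ has a Gaussian limit, Lemma \ref{lem:bessel} and bounded convergence give
\begin{equation}\label{eq:nec}
\E\{\ell_k\av{\chi_ke^{\ii sx^1}}\}\to0\qquad\text{along any sequence }k=k(d)\ge1 .
\end{equation}

We compute this expectation in a second way. For each $j$,
\[
x^1_j=mx_j^*+\sum_a(\ell_a^2-m)u_a,\qquad u_a=\gamma_a\chi_a(j).
\]
Here $\max_a|u_a|\to0$. Also $\sum_au_a=x_j^*=o(\sqrt d)$ uniformly in $j$, by $W_2$ convergence. By (F5), the mean square over $j$ of $\sum_au_a^2-\sum_a\gamma_a^2$ is $O(\sum_a\gamma_a^4)=o(1)$. So (F3) applies for all but $o(d)$ indices $j$, with $\rho=\E X_*^2$. It still applies given $\ell_k$, as this removes one negligible term. The left side of \eqref{eq:nec} therefore equals
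\[
\E\{\ell_k\}\,e^{-s^2\Delta\rho/2}\,\av{\chi_ke^{\ii smx^*}}+o(1).
\]
Both $\E\ell_k$ and $m$ have positive limits. We conclude that $\max_{k\ge1}|\av{\chi_ke^{\ii sx^*}}|\to0$ for every real $s$.

Trigonometric polynomials are dense in $L^2$ of the law of $X_*$, so the same holds with any bounded Lipschitz $\phi(x^*)$ in place of $e^{\ii sx^*}$. Together with $\av{\phi(x^*)}\to\E\phi(X_*)$ and (F6), this gives (i). \qed

\section{An Auxiliary Lemma}\label{app:aux}

\begin{lemma}\label{lem:aux}
Let $\Gamma$ be a connected multigraph with all degrees at least three. If its edges carry matrices of operator norm $O(1)$ with entries of size at most $d^{-1/2+o(1)}$, then its graph sum has size at most $d^{1/2+o(1)}$.
\end{lemma}

\begin{proof}
Call a 2-edge-connected component $H$ of $\Gamma$ \emph{terminal} if it meets at most one bridge. Inside $H$, one vertex $o$ has degree at least two and all others have degree at least three. We first find a cycle in $H$ whose edges can be deleted without disconnecting $H$, by an extremal argument in the style of \cite{TT}.

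Choose a cycle $C$ that maximizes the number of vertices in the component $R$ of $o$ in $H-E(C)$. Suppose there is another component $D$. Then some edge $e$ of $C$ leaves $R$. If $D$ contains a cycle, call it $C'$. Otherwise $D$ is a tree. Its vertices have lost at most two in degree, so it has at least two leaves, and they lie on $C$. Take a shortest path in $D$ between distinct vertices of $C$, and close it into a cycle $C'$ using the arc of $C$ that avoids $e$. In both cases, $C'$ avoids $e$ and the edges of $R$. This contradicts maximality.

Choose such a cycle in each terminal component. Let $U$ be the set of their vertices, and let $\Gamma'$ be the connected graph left after deleting their edges. The graph sum equals $\sum_{i_U}T_1(i_U)T_2(i_U)$. Here $T_1$ is the product along the cycles, and $T_2$ is the graph sum of $\Gamma'$ with the indices in $U$ fixed.

In $\sum T_1^2$, bound one edge of each cycle entrywise, and sum along the remaining path using the row norms. This gives $\sum T_1^2\le d^{o(1)}$.

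The quantity $\sum T_2^2$ is the graph sum of two copies of $\Gamma'$ glued along $U$. Both sides of any bridge of $\Gamma'$ meet $U$. Otherwise, that edge would be a bridge of $\Gamma$ cutting off a terminal component disjoint from $U$. The two sides are therefore joined through the other copy, so the glued graph is connected and has no bridge. By (F2), $\sum T_2^2=O(d)$, and Cauchy--Schwarz completes the proof.
\end{proof}

\end{document}
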